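# A sharp stability threshold for annealed Langevin dynamics in compositional simulation-based inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional simulation-based inference samples a posterior given $n$ observations by combining single-observation diffusion scores. Touron et al. (2026) tune annealed Langevin dynamics for this task by reading the combination as the score of a bridging density, and they find the precision-weighted combination of Linhart et al. (2024) to be the more efficient of the two in use. We ask whether its bridging density exists, and whether its Langevin chain has an equilibrium at all. Both can fail, even with exact scores. For a Gaussian prior and log-concave likelihoods, stability is governed by $\Gamma=\eta(1+\delta\sqrt\kappa)$, where $\eta$ measures the non-Gaussianity of the likelihoods, $\delta$ the anisotropy of the prior, and $\kappa$ the condition number of the target. When $\Gamma<1$, we prove Wasserstein bounds and a tuning rule that need no bridging density. For every prior in dimension at least two, the constant $1$ is optimal as $\kappa\to\infty$. In a well-specified regression with arbitrarily small $\eta$, the Gaussian-tuned sampler escapes to infinity as the requested error tends to zero. We also construct a composite score, exact for Gaussians, that has a strongly log-concave bridging density for every $\Gamma$.

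## 1 Introduction

Simulation-based inference (SBI) replaces likelihood evaluations by simulations (Cranmer et al., 2020). Given a prior $\lambda$ on $\mathbb R^d$ and conditionally independent observations $x_1,\dots,x_n$, the target is $\pi_0\propto\lambda^{1-n}\prod_ip(\cdot\mid x_i)$. Compositional methods learn only the scores of the diffused individual posteriors $p_t(\cdot\mid x_i)$, and combine them with the score of the diffused prior $\lambda_t$. Two combinations are in use, following Geffner et al. (2023) and Linhart et al. (2024):

$$s_t^G=\sum_{i=1}^n\nabla\log p_t(\cdot\mid x_i)+(1-n)\nabla\log\lambda_t, \tag{1}$$

$$s_t^L=\Lambda_t^{-1}\Big(\sum_{i=1}^n\Sigma_{t,i}^{-1}\nabla\log p_t(\cdot\mid x_i)+(1-n)\Sigma_{t,\lambda}^{-1}\nabla\log\lambda_t\Big). \tag{2}$$

The weights in (2), recalled in Section 2, make $s_t^L$ the exact diffused score of $\pi_0$ when the prior and the individual posteriors are Gaussian.

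Annealed Langevin dynamics (Song and Ermon, 2019) fixes levels $0=t_0<\dots<t_T=1$ and starts from $\mathcal N(0,I)$. For $p=T-1,\dots,0$, it takes $k_p$ steps of the unadjusted Langevin algorithm (ULA),

$$\theta^{(j+1)}=\theta^{(j)}+h_p\,s_{t_p}(\theta^{(j)})+\sqrt{2h_p}\,z^{(j)},\qquad z^{(j)}\sim\mathcal N(0,I). \tag{3}$$

Touron et al. (2026) choose $h_p$ and $k_p$ by applying the bounds of Dalalyan and Karagulyan (2019) to densities $\pi_t^G$ and $\pi_t^L$ with scores (1) and (2). For non-Gaussian models they take the constants from a Gaussian approximation. They expect this to preserve error control, particularly for large $n$, and their comparison favors (2).

The field (1) is a gradient by construction. The field (2) is a sum of gradients multiplied by different matrices, so nothing forces it to be a gradient, or even to point inwards. This leads to our question: *when does the chain (3) driven by $s_t^L$ have something to converge to?*

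Earlier work treats other sources of error. Touron et al. (2025) bound the error made in estimating (2). Zaballa and Hui (2026) study the step-size sensitivity of compositional samplers. Cao et al. (2026) show that Langevin dynamics can fail under small adversarial score errors. Non-conservative fields are discussed by Sjöberg et al. (2023) for learned scores and by Sun et al. (2026) for trajectory stitching. The instability studied here occurs with exact scores, exact covariances and every step size. To our knowledge it has not been analyzed before.

**Contributions.**

**(i) Non-existence (Section 2).** The density $\pi_t^L$ can fail to exist at every $t\in(0,1)$, already for $d=n=2$ (Proposition 1).

**(ii) Guarantees without a density (Section 3).** If an explicit index $\Gamma$ is below $1$, the dynamics contracts at every level, for all $n$ and $d$ (Proposition 2). This yields a tuning rule with a prescribed Wasserstein error (Corollary 1).

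**(iii) Sharpness and divergence (Section 4).** The threshold $\Gamma=1$ is asymptotically exact for every Gaussian prior (Proposition 3). Beyond it, the ranking of the two scores can reverse: in a nearly Gaussian regression, the error tends to $0$ with (1) and to infinity with (2) (Proposition 4).

**(iv) A repair (Section 5).** Applying the sum (1) to Legendre transforms gives a true bridging density, with the constants that were previously known for $\pi_t^L$ in the Gaussian case (Proposition 5).

## 2 Linhart's composite score beyond the Gaussian case

For $A\succeq0$ we write $\|x\|_A^2=x^\top Ax$, and $\sigma_{\min}(A)$, $\sigma_{\max}(A)$ for its extreme eigenvalues. All individual scores and covariances are exact.

**Diffusion setting.** The forward kernel is $\mathcal N(\sqrt{\alpha_t}\theta,v_tI)$, where $\alpha_t$ is continuous and strictly decreasing from $1$ to $0$, and $v_t=1-\alpha_t$. Put $\tau_t=\alpha_t/v_t$. The prior is $\lambda=\mathcal N(0,Q^{-1})$, and $C_i$ is the covariance of $p(\cdot\mid x_i)$. The weights in (2) are those of the GAUSS algorithm of Linhart et al.:

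$$\Sigma_{t,i}^{-1}=C_i^{-1}+\tau_tI,\quad \Sigma_{t,\lambda}^{-1}=Q+\tau_tI,\quad \Lambda_t=P+\tau_tI,\quad P=\sum_iC_i^{-1}+(1-n)Q.$$

At $t=0$, both composite scores equal $\nabla\log\pi_0$.

Replacing each individual posterior by the Gaussian with the same mean and covariance gives a surrogate target $\hat\pi_0$ with precision $P$. Its diffused version $\hat\pi_t$ has precision $S_t^{-1}P$, where $S_t=\alpha_tI+v_tP$. Let $\hat m_t$ and $\hat M_t$ be the smallest and largest eigenvalues of $S_t^{-1}P$. These are the constants that Touron et al. (2026) use in practice.

**Assumption (H).** The functions $\ell_i=-\log p(x_i\mid\cdot)$ are $C^2$, and there are $\rho\ge1$ and matrices $F_i\succeq0$ such that

$$F_i\preceq\nabla^2\ell_i(\theta)\preceq\rho F_i\qquad\text{for all }\theta\text{ and }i.$$

The $F_i$ may be singular, as in regression. The case $\rho=1$ is the Gaussian one. Under (H), the target is $m$-strongly log-concave and $M$-smooth, with $m=\sigma_{\min}(Q+\sum_iF_i)$ and $M=\sigma_{\max}(Q+\rho\sum_iF_i)$. Let $q_-\le q_+$ be the extreme eigenvalues of $Q$, and define

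$$\eta=\frac{\rho-1}{2\sqrt\rho},\qquad\delta=\frac{\sqrt{q_+}-\sqrt{q_-}}{\sqrt{q_+}+\sqrt{q_-}},\qquad\kappa=\frac Mm,\qquad\boxed{\Gamma=\eta\,(1+\delta\sqrt\kappa).}$$

**Lemma 1 (Jacobian of the composite score).** *Assume (H). Then $B_i=C_i^{-1}-Q$ satisfies $F_i\preceq B_i\preceq\rho F_i$. For each $t\in(0,1]$ and each $\theta$, there are matrices $F_i\preceq A_i\preceq\rho F_i$ such that*

$$-\nabla s_t^L(\theta)=S_t^{-1}N,\qquad N=P+\sum_i(A_i-B_i)Z_i,\qquad Z_i=\tau_t(\tau_tI+Q+A_i)^{-1}. \tag{4}$$

*The formula also holds at $t=0$, with $A_i=\nabla^2\ell_i(\theta)$ and $Z_i=I$.*

The proof is in Appendix A.1. Here $A_i$ is a local curvature, and $B_i$ is the curvature inferred by moment matching. They coincide in Gaussian models. Otherwise, $N=Q+\sum_i[B_i(I-Z_i)+A_iZ_i]$ contains products of positive matrices that need not commute. Such products need not be symmetric, and they can lose positivity (Strang, 1962; Ballantine, 1968).

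**Proposition 1 (Non-existence of the bridging density).** *Let $d=n=2$, $Q=I$, $\ell_1(\theta)=f(\theta_1)$ and $\ell_2(\theta)=\frac12(\theta_1+\theta_2)^2$, where $f$ is any non-quadratic $C^2$ function with $1\le f''\le\rho$. For every $t\in(0,1)$, the field $s_t^L$ is not a gradient, although $\Sigma_{t,i}^{-1}$ commutes with $\nabla^2\log p_t(\theta\mid x_i)$ for all $\theta$ and $i$.*

The proof is in Appendix A.2. This commutation is the symmetry condition in the proof of Lemma 1 of Touron et al. (2026), so that condition does not ensure that $\pi_t^L$ exists. Their Wasserstein bounds presuppose a density and do not apply to such models.

## 3 Wasserstein bounds and guidelines without a bridging density

We replace $\pi_t^L$ by the invariant law of the diffusion

$$dX_u=s_t^L(X_u)\,du+\sqrt2\,dW_u. \tag{5}$$

Euler schemes with non-gradient drifts are well understood once the drift is known to be contractive (see, e.g., Majka et al., 2020). The task is to find a norm in which (2) contracts. Set

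$$\|x\|_t^2=\frac{x^\top S_tx}{\sigma_{\min}(S_t)},\qquad d_t=\frac{\operatorname{tr}S_t}{\sigma_{\min}(S_t)}\in[d,\kappa d],$$

and let $\mathcal W_{2,t}$ be the Wasserstein distance for $\|\cdot\|_t$. For $\Gamma<1$, define

$$\tilde m_t=\frac{1-\Gamma}{2\sqrt\rho}\,\hat m_t,\qquad\tilde M_t=\frac{\sqrt\rho\,(\sqrt\rho+\Gamma)^2}{1-\Gamma}\,\hat M_t,\qquad r_t=\frac{\|s_t^L(0)\|_t}{2\tilde m_t}+\sqrt{\frac{d_t}{2\tilde m_t}}.$$

**Proposition 2 (Stability below the threshold).** *Assume (H) and $\Gamma<1$. For each $t\in[0,1]$, the diffusion (5) has a unique invariant law $\nu_t$, and $\int\|\theta\|_t^2\,d\nu_t\le r_t^2$. ULA with drift $s_t^L$ and step size $h\le1/\tilde M_t$ satisfies*

$$\mathcal W_{2,t}\big(\mathcal L(\theta^{(k)}),\nu_t\big)\le(1-\tilde m_th)^k\,\mathcal W_{2,t}\big(\mathcal L(\theta^{(0)}),\nu_t\big)+1.65\,\frac{\tilde M_t}{\tilde m_t}\sqrt{hd_t}.$$

The proof is in Appendix A.3. Changing the norm between levels costs nothing, because $\|\cdot\|_t$ decreases to the Euclidean norm as $t$ decreases to $0$. The bounds can therefore be chained as in Touron et al. (2026).

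**Corollary 1 (Decision rule).** *Assume (H) and $\Gamma<1$, and let $\gamma>0$ and $\omega\in(0,1)$. Suppose that for $p=0,\dots,T-1$,*

$$0<h_p\le\min\Big(\frac{\omega^2\gamma^2\,\tilde m_{t_p}^2}{1.65^2\,d_{t_p}\tilde M_{t_p}^2},\ \frac1{\tilde M_{t_p}}\Big),\qquad k_p\ge\frac1{\tilde m_{t_p}h_p}\log\frac{\gamma+r_{t_p}+r_{t_{p+1}}}{(1-\omega)\gamma}.$$

*Then the law of the output of annealed Langevin dynamics with $s^L$ is within $\gamma$ of $\pi_0$ in $\mathcal W_2$.*

The form of $\Gamma$ gives a practical guideline: **whiten the prior before training**. The change of variables $\theta\mapsto Q^{1/2}\theta$ preserves $\rho$ and sets $\delta=0$. The condition $\Gamma<1$ then becomes

$$\rho<3+2\sqrt2\approx5.83,$$

whatever the number of observations, the dimension and the condition number.

## 4 Divergence above the threshold

### 4.1 Sharpness of the threshold

Call a model *divergent* if, for some $t\in(0,1)$, ULA with drift $s_t^L$ satisfies $\|\theta^{(k)}\|\to\infty$ almost surely, for every starting point and every step size $h>0$. Such a chain has no invariant probability law.

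Let $\eta^\star(Q,\bar\kappa)$ be the infimum of $\eta$ over the divergent models that satisfy (H) with prior precision $Q$ and $\kappa\le\bar\kappa$. The number of observations is unrestricted.

**Proposition 3 (Critical non-Gaussianity).** *For every $d\ge2$ and every $Q\succ0$,*

$$\eta^\star(Q,\bar\kappa)\ge\frac1{1+\delta\sqrt{\bar\kappa}}\quad\text{for all }\bar\kappa,\qquad\qquad\lim_{\bar\kappa\to\infty}\big(1+\delta\sqrt{\bar\kappa}\big)\,\eta^\star(Q,\bar\kappa)=1.$$

*If $Q$ is a multiple of $I$, divergent models with $n=2$ exist for every $\rho>3+2\sqrt2$.*

The proof is in Appendix A.5. An isotropic prior thus tolerates a fixed amount of non-Gaussianity. For every other Gaussian prior, the tolerated amount is asymptotic to $1/(\delta\sqrt\kappa)$, which vanishes for ill-conditioned targets.

### 4.2 Failure of the Gaussian tuning in a regression model

The likelihoods in Proposition 3 are designed to be extremal. We now show that divergence also occurs for typical data from a simple model, and that later annealing levels do not undo it.

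Let $d=2$, and let $Q$ be any precision matrix that is not a multiple of $I$. Choose orthonormal coordinates in which $Q_{12}<0$. An observation is a pair $(g,y)$, where $g$ is uniform on $\{1,2\}$ and $y=a_g^\top\theta+e$. The noise $e$ has density proportional to $\exp(-f_g)$, and

$$a_1=(\varepsilon,1)^\top,\quad f_1(e)=\tfrac12e^2+(\rho-1)\log\cosh e,\qquad a_2=(0,1)^\top,\quad f_2(e)=\tfrac12e^2. \tag{6}$$

Assumption (H) holds with $F_i=a_{g_i}a_{g_i}^\top$. For a target error $\gamma$, the *Gaussian tuning* of Touron et al. (2026, Sections 3 and 5) is

$$h_p=\min\Big(\frac{\omega^2\gamma^2\hat m_{t_p}^2}{1.65^2\,d\,\hat M_{t_p}^2},\frac2{\hat m_{t_p}+\hat M_{t_p}}\Big),\qquad k_p=\bigg\lceil\frac{\log\frac{(1-\omega)\gamma}{\gamma+\mathcal W_2(\hat\pi_{t_{p+1}},\hat\pi_{t_p})}}{\log(1-\hat m_{t_p}h_p)}\bigg\rceil. \tag{7}$$

**Proposition 4 (Divergence of the tuned sampler).** *Fix $Q$ as above, $\rho>1$, $K>0$, $\omega\in(0,1)$ and any levels with $T\ge2$. For every sufficiently small $\varepsilon>0$, the following holds. Let the observations be i.i.d. from (6) with a parameter $\|\theta^\star\|\le K$. Almost surely, for all large $n$, the outputs $\theta_\gamma^L$ and $\theta_\gamma^G$ of annealed Langevin dynamics with tuning (7) and drifts $s^L$ and $s^G$ satisfy*

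$$\mathbb P\big(\|\theta_\gamma^L\|\ge\gamma^{-K}\big)\longrightarrow1,\qquad\mathcal W_2\big(\mathcal L(\theta_\gamma^G),\pi_0\big)\longrightarrow0\qquad\text{as }\gamma\to0.$$

*Here $\mathbb P$ and $\mathcal L$ refer to the sampler, with the data held fixed.*

The proof is in Appendix A.6. For small $\gamma$, the rule (7) spends a Langevin time of order $\log(1/\gamma)$ at each level. Every intermediate level has an expanding direction, and the expansion outweighs the contraction at the last level. Hence neither a large $n$ nor a value of $\rho$ close to $1$ suffices to justify the Gaussian tuning. If $\rho<3+2\sqrt2$, whitening the prior brings this same model under Corollary 1.

## 5 A composite score that has a bridging density

The instability cannot be removed by changing the weights while keeping Gaussian exactness. Consider any rule that sees only the prior, $t\in(0,1)$, $\theta$, the $C_i$ and the individual scores at $\theta$. Gaussian posteriors with covariances $C_i$ and suitable means produce the same inputs. So if the rule is exact for Gaussian posteriors, it must return $s_t^L(\theta)$. We will therefore evaluate the individual scores at different points.

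Fix $t\in(0,1)$. Put $R=Q+\tau_tI$ and $\xi(\theta)=\sqrt{\alpha_t}\,\theta/v_t$, and define

$$\Psi_i(\xi)=\log\int\exp\big(\xi^\top z-\tfrac12z^\top Rz-\ell_i(z)\big)\,dz. \tag{8}$$

Then $p_t(\theta\mid x_i)\propto\exp\big(\Psi_i(\xi(\theta))-\|\theta\|^2/(2v_t)\big)$, so one evaluation of $\nabla\Psi_i$ costs one score evaluation. Let $\Psi_\lambda$ be (8) with $\ell_i=0$.

Geffner's density is built from $\sum_i\Psi_i+(1-n)\Psi_\lambda$. We form the same combination of the Legendre transforms:

$$\Phi=\sum_i\Psi_i^*+(1-n)\Psi_\lambda^*,\qquad\pi_t^C(\theta)\propto\exp\Big(\Phi^*(\xi(\theta))-\frac{\|\theta\|^2}{2v_t}\Big). \tag{9}$$

Computing $\nabla\Phi^*$ amounts to shifting the inputs of the individual denoisers until their outputs agree. This idea is the consensus equilibrium of Buzzard et al. (2018). It is related to the proximal form of posterior means (Gribonval, 2011) and to expectation consistent inference (Opper and Winther, 2005). What we add is its use as a bridging density and the following guarantees.

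**Proposition 5 (Consensus bridging densities).** *Assume (H), with no restriction on $\Gamma$, and let $t\in(0,1)$.*

1. *$\pi_t^C$ is a probability density, and*
$$\frac m{\alpha_t+v_tm}\,I\preceq-\nabla^2\log\pi_t^C\preceq\frac M{\alpha_t+v_tM}\,I.$$
2. *Its distance to the true diffused posterior satisfies*
$$\mathcal W_2\big(\pi_t^C,p_t(\cdot\mid x_{1:n})\big)\le(\rho-1)\frac{\sum_i\|F_i\|}m\sqrt{d\,v_t}.$$
3. *Its score at a point can be computed to accuracy $\epsilon$ with $O(\rho^4\log^2(1/\epsilon))$ evaluations of each individual score as $\epsilon\to0$, with an absolute implied constant.*

The proof is in Appendix A.7. The constants in part 1 are those obtained for $\pi_t^L$ in the Gaussian case by Touron et al. (2026, Lemma 2). Their Wasserstein bounds and decision rule therefore apply to $\pi_t^C$ under (H). By part 2, $\pi_t^C$ is exact for Gaussian models and tends to $\pi_0$ as $t\to0$.

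The score of $\pi_t^C$ is $(\sqrt{\alpha_t}z-\theta)/v_t$, where $z$ solves $\nabla\Phi(z)=\xi$ with $\xi=\xi(\theta)$. If each $\nabla\Psi_i^*(z)$ in this equation is replaced by the affine approximation $\xi+\Sigma_{t,i}^{-1}(z-\nabla\Psi_i(\xi))$, the solution gives exactly (2). Linhart's score is thus a single quasi-Newton step towards the score of $\pi_t^C$.

## 6 Conclusion

Linhart's composite score need not have a bridging density, and its Langevin chain need not have an equilibrium. The condition $\eta(1+\delta\sqrt\kappa)<1$ restores Wasserstein guarantees, and its constant cannot be improved for any Gaussian prior in dimension at least two. Whitening the prior removes the dependence on $\kappa$. The consensus density removes the condition altogether, at the price of an inner iteration.

These results have limits. The threshold is a worst-case one, so a model with $\Gamma>1$ may still be stable. We do not quantify the escape time, which may be long, and we report no experiments. The divergence results concern Langevin sampling, and not the DDIM sampler for which (2) was first proposed. Non-Gaussian priors, multimodal likelihoods and learned scores remain open.

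## A Theoretical results

We drop the index $t$ when the level is fixed, and write $R=Q+\tau I$ and $Z=\tau R^{-1}$. We use three published facts about a density $\pi\propto e^{-V}$ with $0\prec\mu I\preceq\nabla^2V\preceq LI$.

- **(F1)** $(\mathbb E_\pi\nabla^2V)^{-1}\preceq\operatorname{Cov}(\pi)\preceq\mathbb E_\pi[(\nabla^2V)^{-1}]$. These are the Cramér–Rao and Brascamp–Lieb (1976) inequalities. See Chewi and Pooladian (2023) for their joint use.
- **(F2)** For $h\le2/(\mu+L)$, ULA with drift $-\nabla V$ satisfies $\mathcal W_2(\mathcal L(\theta^{(k)}),\pi)\le(1-\mu h)^k\mathcal W_2(\mathcal L(\theta^{(0)}),\pi)+1.65(L/\mu)\sqrt{hd}$ (Dalalyan and Karagulyan, 2019).
- **(F3)** For every smooth positive density $\pi'$, $\mathcal W_2(\pi',\pi)\le\mu^{-1}\|\nabla\log\pi'-\nabla\log\pi\|_{L^2(\pi')}$. This combines the log-Sobolev and Talagrand inequalities (Otto and Villani, 2000).

### A.1 Proof of Lemma 1

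Fact (F1), applied to $p(\cdot\mid x_i)$, gives the bounds on $B_i$.

Let $t>0$. The probability density proportional to the integrand of (8) has mean $\nabla\Psi_i(\xi)$ and covariance $\nabla^2\Psi_i(\xi)$. By (F1),

$$\nabla^2\Psi_i(\xi)=(R+A_i)^{-1}\quad\text{for some }F_i\preceq A_i\preceq\rho F_i. \tag{10}$$

For later use, if $Y$ has this density, integration by parts gives

$$\xi=R\,\nabla\Psi_i(\xi)+\mathbb E\,\nabla\ell_i(Y). \tag{11}$$

The individual score is $(\sqrt\alpha\,\nabla\Psi_i(\xi(\theta))-\theta)/v$, so its Jacobian is $-(I-Z_i)/v$. The prior score is $-(I-Z)\theta/v$. Since $v\Lambda=S$ and $R(I-Z)=Q$,

$$-S\,\nabla s^L=\sum_i(R+B_i)(I-Z_i)+(1-n)Q.$$

Moreover $(R+B_i)Z_i=\tau I+(B_i-A_i)Z_i$. The $i$-th summand is therefore $Q+B_i+(A_i-B_i)Z_i$. As $P=Q+\sum_iB_i$, this proves (4). At $t=0$, both sides of (4) equal $Q+\sum_i\nabla^2\ell_i$. ∎

### A.2 Proof of Proposition 1

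Take $F_1=e_1e_1^\top$. Then $B_1=b\,e_1e_1^\top$ and $A_1=a(\theta_1)\,e_1e_1^\top$, while $A_2=B_2$ is the all-ones matrix. The matrices $\Sigma_{t,i}^{-1}=R+B_i$ and $Z_i$ commute: for $i=1$ both are diagonal, and for $i=2$ both are functions of $A_2$. This proves the commutation claim.

By (4),

$$-\nabla s^L=S^{-1}P+\frac{\tau\,(a(\theta_1)-b)}{1+\tau+a(\theta_1)}\,S^{-1}e_1e_1^\top.$$

The first term is symmetric. The matrix $S^{-1}e_1e_1^\top$ is not, because $S_{12}=v\ne0$. So $s^L$ can be a gradient only if $a\equiv b$. In that case, by (10), the log-Laplace transform of $\exp(-f(z)-(1+\tau)z^2/2)\,dz$ has a constant second derivative. This measure is then proportional to a Gaussian, so $f$ is quadratic, a contradiction. ∎

### A.3 Proofs of Proposition 2 and Corollary 1

**Lemma 2 (Relative perturbation bound).** *In Lemma 1, put $P_A=Q+\sum_iA_i$. For all $x,y$,*

$$\big|y^\top\big(N-\tfrac12(P+P_A)\big)x\big|\le\Gamma\,\|y\|_P\,\|x\|_{P_A}.$$

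*Proof.* With $U_i=2Z_i-I$, the matrix on the left is $\frac12\sum_i(A_i-B_i)U_i$.

We have $A_i\preceq\rho B_i$ and $B_i\preceq\rho A_i$. Diagonalize these two forms simultaneously by a congruence. Their diagonal entries satisfy $|a_j-b_j|\le2\eta\sqrt{a_jb_j}$, so $|y^\top(A_i-B_i)w|\le2\eta\|y\|_{B_i}\|w\|_{A_i}$ for all $w$. By Cauchy–Schwarz over $i$, it suffices to prove

$$\Big(\sum_i\|U_ix\|_{A_i}^2\Big)^{1/2}\le(1+\delta\sqrt\kappa)\,\|x\|_{P_A}. \tag{12}$$

This is clear at $t=0$, where $U_i=I$. For $t>0$, the extreme eigenvalues of $Z$ are $z_\pm=\tau/(\tau+q_\mp)$. Write $2Z=cI+E$ with $c=z_++z_-\in[0,2]$. Then

$$\|E\|=z_+-z_-=\frac{\tau(q_+-q_-)}{(\tau+q_+)(\tau+q_-)}\le\delta,$$

because $(\tau+q_+)(\tau+q_-)\ge\tau(\sqrt{q_+}+\sqrt{q_-})^2$.

Let $J_i=(I+A_i^{1/2}R^{-1}A_i^{1/2})^{-1}$, so that $0\prec J_i\preceq I$. From $Z_i=(I+R^{-1}A_i)^{-1}Z$ we get $A_i^{1/2}Z_i=J_iA_i^{1/2}Z$. Hence

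$$A_i^{1/2}U_ix=(cJ_i-I)A_i^{1/2}x+J_iA_i^{1/2}Ex.$$

Both $cJ_i-I$ and $J_i$ have norm at most $1$, so $\|U_ix\|_{A_i}\le\|x\|_{A_i}+\|Ex\|_{A_i}$. The matrix $E$ does not depend on $i$. Minkowski's inequality therefore bounds the left side of (12) by $\|x\|_{P_A}+\|Ex\|_{P_A}$. Finally, $mI\preceq P_A\preceq MI$ gives $\|Ex\|_{P_A}\le\delta\sqrt\kappa\,\|x\|_{P_A}$. ∎

**Contraction.** Since $\rho^{-1}P\preceq P_A\preceq\rho P$, Lemma 2 gives

$$x^\top Nx\ge(1-\Gamma)\|x\|_P\|x\|_{P_A}\ge\frac{1-\Gamma}{\sqrt\rho}\max\big(\|x\|_P^2,\|x\|_{P_A}^2\big),\qquad\|Nx\|_{P^{-1}}\le(\sqrt\rho+\Gamma)\|x\|_{P_A}.$$

Also $\hat mS\preceq P\preceq\hat MS$. So $J=S^{-1}N$ satisfies $\langle x,Jx\rangle_t\ge2\tilde m\|x\|_t^2$ and $\|Jx\|_t^2\le\tilde M\langle x,Jx\rangle_t$.

Write $s=s_t^L$, $x=\theta-\theta'$ and $\Delta=s(\theta')-s(\theta)$. Integrating along the segment, with Jensen's inequality for the second bound, gives

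$$\langle x,\Delta\rangle_t\ge2\tilde m\|x\|_t^2,\qquad\|\Delta\|_t^2\le\tilde M\langle x,\Delta\rangle_t. \tag{13}$$

In particular $s$ is $\tilde M$-Lipschitz for $\|\cdot\|_t$. For $h\le1/\tilde M$,

$$\|x-h\Delta\|_t^2\le\|x\|_t^2-h\langle x,\Delta\rangle_t\le(1-\tilde mh)^2\|x\|_t^2.$$

The map $\theta\mapsto\theta+hs(\theta)$ is thus a contraction, and $s$ has a zero $\theta^\circ$.

**Invariant law.** By (13), two solutions of (5) driven by the same Brownian motion approach each other at exponential rate $2\tilde m$. The fixed point theorem in Wasserstein space gives an invariant law $\nu_t$ with finite second moment. The same coupling shows that it is unique.

Let $X$ be the stationary solution. For any fixed $y$, Itô's formula gives $\mathbb E\langle X_0-y,-s(X_0)\rangle_t=d_t$. Taking $y=\theta^\circ$ and using (13), we get $\mathbb E\|s(X_0)\|_t^2\le\tilde Md_t$. Taking $y=0$, we get

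$$2\tilde m\,\mathbb E\|X_0\|_t^2\le d_t+\|s(0)\|_t\big(\mathbb E\|X_0\|_t^2\big)^{1/2},$$

and hence $\mathbb E\|X_0\|_t^2\le r_t^2$.

**Discretization.** We use the coupling of Dalalyan and Karagulyan (2019). Couple $\theta^{(0)}$ and $X_0$ optimally, and drive ULA by the increments of $W$. For $u\le h\le1/\tilde M$,

$$\big(\mathbb E\|X_u-X_0\|_t^2\big)^{1/2}\le u\sqrt{\tilde Md_t}+\sqrt{2ud_t}\le(1+\sqrt2)\sqrt{ud_t}.$$

The one-step error $\int_0^h(s(X_{jh+u})-s(X_{jh}))\,du$ therefore has $L^2$ norm at most $\frac23(1+\sqrt2)\tilde Mh^{3/2}\sqrt{d_t}$. So $e_j=(\mathbb E\|\theta^{(j)}-X_{jh}\|_t^2)^{1/2}$ obeys

$$e_{j+1}\le(1-\tilde mh)e_j+1.65\,\tilde Mh^{3/2}\sqrt{d_t}.$$

Summing the geometric series proves Proposition 2. ∎

**Proof of Corollary 1.** On an eigenvector of $P$ with eigenvalue $\sigma$, the matrix $S_t/\sigma_{\min}(S_t)$ acts as $(\tau_t+\sigma)/(\tau_t+\sigma_{\min}(P))$. This is nondecreasing in $t$ and equals $1$ at $t=0$. Hence $\mathcal W_{2,t_p}\le\mathcal W_{2,t_{p+1}}$, and $\mathcal W_{2,t_p}(\nu_{t_{p+1}},\nu_{t_p})\le r_{t_{p+1}}+r_{t_p}$.

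Since $s_1^L(\theta)=-\theta$, the initial law is exactly $\nu_{t_T}$. Suppose that the input to level $p$ is within $\gamma$ of $\nu_{t_{p+1}}$ in $\mathcal W_{2,t_{p+1}}$. By Proposition 2, the $\mathcal W_{2,t_p}$ distance from its output to $\nu_{t_p}$ is at most

$$e^{-\tilde m_{t_p}h_pk_p}(\gamma+r_{t_p}+r_{t_{p+1}})+\omega\gamma\le\gamma.$$

The claim follows by induction, since $\nu_0=\pi_0$. ∎

### A.4 Lemmas on divergence

**Lemma 3 (Escape along an expanding direction).** *Let $\beta\ne0$ and*

$$X_{k+1}=(1+h\beta)X_k+hb_k+\sqrt{2h}\,\zeta_k,$$

*where $b_k$ is determined by the past, $|b_k|\le C$, and $\zeta_k$ is standard normal and independent of the past. Put $c_1=C/|\beta|+2/\sqrt{|\beta|}$.*

- *(a) If $\beta<0$ and $h|\beta|\le1$, then $X_k=(1+h\beta)^kX_0+Y_k$ with $\mathbb EY_k^2\le c_1^2$.*
- *(b) If $\beta>0$, then $X_k=(1+h\beta)^k(X_0+Y_k)$ with $\mathbb E\sup_kY_k^2\le c_1^2$.*
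- *(c) If $\beta>0$, then for all $\epsilon,\bar h>0$ there is $u>0$ with the following property. For every $h\le\bar h$ and every $X_0$, with probability at least $1-\epsilon$, we have $|X_k|\ge e^{-\beta u}(1+h\beta)^k$ for all $k\ge u/h$.*

*Proof.* Unroll the recursion. In (a) and (b), the terms $b_k$ contribute at most $C/|\beta|$ to $|Y_k|$. The Gaussian part of $Y_k$ has variance at most $2/|\beta|$ in (a). In (b) it is a martingale with variance at most $1/\beta$, and Doob's inequality applies.

For (c), let $L=1+c_1\sqrt{2/\epsilon}$ and $j=\lceil1/h\rceil$. Given the past at time $k$, the variable $X_{k+j}$ is the sum of a constant, a centered Gaussian of variance at least $2$, and a term bounded by $C'=C(1+\bar h)e^{\beta(1+\bar h)}$. So $|X_{k+j}|\ge L$ with conditional probability at least $\mathbb P(\mathcal N(0,2)\ge L+C')>0$.

Let $k^\circ$ be the first time at which $|X_k|\ge L$. Since $hj\le1+\bar h$, there is $u$, independent of $h$ and $X_0$, such that $\mathbb P(hk^\circ>u)\le\epsilon/2$. Apply (b) from the stopping time $k^\circ$, together with Markov's inequality. With probability at least $1-\epsilon/2$, we have $|X_k|\ge(1+h\beta)^{k-k^\circ}$ for all $k\ge k^\circ$. This proves (c). ∎

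**Lemma 4 (Linear part at infinity).** *Assume (H). Suppose that $\nabla\ell_i(\theta)-A_i^\infty\theta$ is bounded for each $i$, with $A_i^\infty\succeq0$. Let $N^\infty$ be the matrix $N$ of (4) computed with $A_i=A_i^\infty$. Then $s_t^L(\theta)+S^{-1}N^\infty\theta$ is bounded. If $S^{-1}N^\infty$ has a negative eigenvalue for some $t\in(0,1)$, the model is divergent.*

*Proof.* The first claim is immediate at $t=0$. For $t>0$, equation (11) shows that $(R+A_i^\infty)\nabla\Psi_i(\xi)-\xi$ is bounded. Up to a bounded term, each individual score is therefore $-(I-\tau(R+A_i^\infty)^{-1})\theta/v$. The algebra of A.1 then gives the first claim.

For the second, project (3) on a unit left eigenvector with eigenvalue $-\beta<0$. Apply Lemma 3(c) and let $\epsilon\to0$. ∎

**Lemma 5 (Prescribing bulk and tail curvature).** *Suppose that $F\succ0$, $F\prec A\prec\rho F$ and $F\prec B\prec\rho F$. For every $\epsilon>0$ there is a smooth $\ell$ with $F\preceq\nabla^2\ell\preceq\rho F$, equal to $\frac12\theta^\top A\theta$ outside a ball, such that the covariance $C$ of the density proportional to $\lambda e^{-\ell}$ satisfies $\|C^{-1}-Q-B\|\le\epsilon$.*

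*Proof.* Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Set

$$\ell(\theta)=\tfrac12\theta^\top A\theta+\tfrac12\,\chi\big(r^{-1}\log\|\theta\|\big)\,\theta^\top(B-A)\theta.$$

The cutoff has gradient $O(r^{-1}\|\theta\|^{-1})$ and Hessian $O(r^{-1}\|\theta\|^{-2})$. So $\nabla^2\ell$ is uniformly within $O(1/r)$ of a convex combination of $A$ and $B$, and the Hessian bounds hold for large $r$. Moreover $\ell\ge0$, and $\ell\to\frac12\theta^\top B\theta$ pointwise as $r\to\infty$. Dominated convergence gives $C\to(Q+B)^{-1}$. ∎

Such an $\ell$ is a negative log-likelihood, namely that of the observation $x=0$ in the location model $p(x\mid\theta)\propto e^{-\ell(\theta-x)}$.

### A.5 Proof of Proposition 3

If $\Gamma<1$, Proposition 2 bounds the second moments of ULA for small $h$, so the model is not divergent. This gives the lower bound. For the limit we distinguish two cases.

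**Anisotropic prior ($\delta>0$).** Fix $c>1$, and define $\rho$ by $\eta=c/(\delta\sqrt{\bar\kappa})$. Then $\rho\to1$ as $\bar\kappa\to\infty$. For large $\bar\kappa$,

$$\frac{\rho-1}{\rho+1}\,\delta\sqrt{\bar\kappa/\rho}=\frac{2c}{\rho+1}>1.$$

We can therefore choose $0<\epsilon<\frac{\rho-1}{\rho+1}$ and $1<g<\sqrt{\bar\kappa/\rho}$ with $\epsilon\delta g>1$.

Take the level at which $\tau=\sqrt{q_-q_+}$. Let $f_\pm$ be unit eigenvectors of $Q$ for $q_\pm$, so that $(2Z-I)f_\pm=\mp\delta f_\pm$. Work in an orthonormal basis whose first vectors are $e_1=(f_-+f_+)/\sqrt2$ and $e_2=(f_--f_+)/\sqrt2$. Put

$$X=e_1e_2^\top+e_2e_1^\top=f_-f_-^\top-f_+f_+^\top,$$

so that $X(2Z-I)=\delta X^2$. Define

$$D=\operatorname{diag}(1,g^2,1,\dots,1),\qquad A=D-\epsilon gX,\qquad B=D+\epsilon gX,\qquad F=\tfrac2{\rho+1}D.$$

The matrices $A$ and $B$ equal $D^{1/2}(I\mp\epsilon X)D^{1/2}$, so both lie strictly between $F$ and $\rho F$.

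Give all $n$ observations the function from Lemma 5 for the triple $(A,B,F)/\sqrt n$, with accuracy $1/n$. As $n\to\infty$, we have $\kappa\to\rho g^2<\bar\kappa$ and

$$n^{-1/2}N^\infty\longrightarrow\tfrac12(A+B)+\tfrac12(A-B)(2Z-I)=\operatorname{diag}(1-\epsilon\delta g,\ g^2-\epsilon\delta g,\ 1,\dots,1).$$

The limit has negative determinant. For large $n$, so does $S^{-1}N^\infty$, which therefore has a negative eigenvalue. By Lemma 4 the model is divergent. Hence $\eta^\star\le c/(\delta\sqrt{\bar\kappa})$ for all large $\bar\kappa$. As $c>1$ was arbitrary, the limit follows.

**Isotropic prior ($Q=qI$).** Let $\rho>3+2\sqrt2$, so that $\eta>1$, and fix $c\in(1,\eta)$. Define

$$A=\operatorname{diag}(g^{-2},g^2,1,\dots,1),\qquad\hat B=\begin{pmatrix}1+4c^2&2c\\2c&1\end{pmatrix}\oplus I_{d-2},\qquad B=A^{1/2}\hat BA^{1/2}.$$

The $2\times2$ block has determinant $1$ and trace $2+4c^2<\rho+\rho^{-1}$. Its eigenvalues are therefore $b$ and $1/b$, with $1<b<\rho$. Put $F=\sqrt{b/\rho}\,A^{1/2}\min(I,\hat B)A^{1/2}$, where the minimum is taken on eigenvalues. Both $A$ and $B$ lie strictly between $F$ and $\rho F$.

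Let $Z_0=(I+A)^{-1}$, $N_0=B(I-Z_0)+AZ_0$ and $x=A^{-1/2}(e_1-e_2)$. As $g\to\infty$, we have $Z_0(e_1-e_2)\to e_1$, so

$$x^\top N_0x=(e_1-e_2)^\top\big[\hat B(I-Z_0)+Z_0\big](e_1-e_2)\longrightarrow2-2c<0.$$

Fix $g$ such that $x^\top N_0x<0$.

For a large $\tau$, take $\ell_1$ from Lemma 5 for the triple $(\tau A,\tau B,\tau F)$, with accuracy $1$. Let $O=2xx^\top/\|x\|^2-I$ and $\ell_2(\theta)=\ell_1(O\theta)$. Consider the level with $\tau_t=\tau$. The prior is invariant under the orthogonal map $O$, which exchanges the two observations. So $S$ and $N^\infty$ commute with $O$. The fixed space of $O$ is $\mathbb Rx$, and hence $x$ is an eigenvector of both.

As $\tau\to\infty$, we have $\tau^{-1}x^\top N^\infty x\to2x^\top N_0x<0$. For large $\tau$, the eigenvalue of $S^{-1}N^\infty$ at $x$ is thus negative, and this two-observation model is divergent by Lemma 4. Its condition number is finite, so $\eta^\star(Q,\bar\kappa)\le\eta$ for all large $\bar\kappa$. As $\eta>1$ was arbitrary, the limit follows. ∎

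### A.6 Proof of Proposition 4

We index level-dependent quantities by $p$.

**Step 1: moment matching overestimates the tail curvature.** The function $f_1'(e)-e$ is bounded, so Lemma 4 applies with $A_i^\infty=F_i$. If $g_i=2$, then $B_i=F_i$. If $g_i=1$, then $B_i=b(y_i)\,a_1a_1^\top$ with $b\in[1,\rho]$, by Lemma 1.

Let $c^2=a_1^\top Q^{-1}a_1$. Given one observation $(1,y)$, the variable $w=a_1^\top\theta$ has density proportional to $\exp(-w^2/(2c^2)-f_1(y-w))$. By the Sherman–Morrison formula, its variance is $(c^{-2}+b(y))^{-1}$. Since $f_1''>1$ everywhere, (F1) shows that this variance is strictly less than $(c^{-2}+1)^{-1}$. Hence $b(y)>1$.

Put $\bar b=\mathbb E[b(y)\mid g=1]$. By dominated convergence, $\bar b$ is continuous in $(\varepsilon,\theta^\star)$, including at $\varepsilon=0$. It is therefore bounded away from $1$ on the compact set where $0\le\varepsilon\le1$ and $\|\theta^\star\|\le K$.

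**Step 2: choice of $\varepsilon$.** For $1\le p\le T-1$, put

$$Z^{(p)}=\tau_p(\tau_pI+Q+a_1a_1^\top)^{-1},\qquad c_p=(1-1/\bar b)\,a_1^\top Z^{(p)}e_1.$$

At $\varepsilon=0$,

$$a_1^\top Z^{(p)}e_1=\frac{-\tau_pQ_{12}}{\det(\tau_pI+Q+e_2e_2^\top)}>0.$$

So for all small $\varepsilon>0$ we have $c_p/\varepsilon\ge K+3$, for every such $p$ and every $\|\theta^\star\|\le K$. Fix such an $\varepsilon$.

**Step 3: the drift for large $n$.** Let $H_p=S_p^{-1}N_p^\infty$. By Lemma 4, the drift at level $p$ is $-H_p\theta$ plus a bounded function. By the strong law of large numbers, almost surely,

$$P/n\to\bar P=\tfrac12(\bar b\,a_1a_1^\top+a_2a_2^\top),\qquad N_p^\infty/n\to\bar P-\tfrac12(\bar b-1)\,a_1a_1^\top Z^{(p)}$$

for $1\le p\le T-1$. The matrix $\bar P$ is invertible, and $\bar Pe_1=\frac12\bar b\,\varepsilon\,a_1$. Hence

$$H_p\to\frac1{v_p}\Big(I-\frac{1-1/\bar b}\varepsilon\,e_1a_1^\top Z^{(p)}\Big),\qquad\hat m_p\to\frac1{v_p}.$$

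The limit is triangular. One eigenvalue is $(1-c_p/\varepsilon)/v_p\le-(K+2)/v_p$, with right eigenvector $e_1$. The other is $1/v_p$.

For large $n$, the matrix $H_p$ thus has eigenvalues $-\beta_p<0<\beta_p'$, with $\beta_p/\hat m_p>K+\frac32$. Let $u_p$ and $u_p'$ be the corresponding unit left eigenvectors. Let $w_p$ be a unit right eigenvector for $-\beta_p$, so that $w_p\perp u_p'$. Up to sign, $w_p\to e_1$. The limit of $u_p$ is not orthogonal to $e_1$, because the eigenvalue is simple.

At the last level, $H_0=Q+\sum_iF_i$ is symmetric, with smallest eigenvalue $m\le\hat m_0$. Let $u_0$ be a corresponding unit eigenvector. The limit of $2H_0/n$ is $\left(\begin{smallmatrix}\varepsilon^2&\varepsilon\\\varepsilon&2\end{smallmatrix}\right)$, which does not have $e_2$ as an eigenvector. So the limit of $u_0$ is not orthogonal to $e_1$ either. Consequently, for large $n$,

$$u_p^\top w_{p+1}\ne0\qquad\text{for }0\le p\le T-2. \tag{14}$$

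Fix such an $n$, large enough that also $P\ne I$, and let $\gamma\to0$.

**Step 4: propagation through the levels.** The surrogate covariances $\alpha_pP^{-1}+v_pI$ are distinct, so the distances in (7) are positive. Hence $h_p\to0$ and $h_pk_p\sim\hat m_p^{-1}\log(1/\gamma)$. For each fixed real $\beta$,

$$(1+h_p\beta)^{k_p}=\gamma^{-\beta/\hat m_p+o(1)}. \tag{15}$$

Let $\vartheta_p$ be the output of level $p$. We claim that, for $p=T-1,\dots,1$,

$$\mathbb P\big(\|\vartheta_p\|\ge\gamma^{-K-3/2}\big)\to1\quad\text{and}\quad\frac{u_p'^\top\vartheta_p}{\|\vartheta_p\|}\to0\text{ in probability}. \tag{16}$$

The second statement says that the direction of $\vartheta_p$ approaches $\pm w_p$.

For $p=T-1$, apply Lemma 3(c) to the projection on $u_p$, and use (15). The projection on $u_p'$ is $O_{\mathbb P}(1)$ by Lemma 3(a). This gives (16).

Suppose that (16) holds at level $p+1$. By (14), there is $c>0$ such that $|u_p^\top\vartheta_{p+1}|\ge c\|\vartheta_{p+1}\|$ with probability tending to $1$. If $p\ge1$, parts (b) and (a) of Lemma 3 give, on this event,

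$$|u_p^\top\vartheta_p|\ge(1+h_p\beta_p)^{k_p}\big(c\|\vartheta_{p+1}\|-O_{\mathbb P}(1)\big),\qquad|u_p'^\top\vartheta_p|\le\|\vartheta_{p+1}\|+O_{\mathbb P}(1).$$

The factor $(1+h_p\beta_p)^{k_p}$ tends to infinity, so (16) holds at level $p$.

At level $0$, use Lemma 3(a) and (15) with $\beta=-m$. Since $m\le\hat m_0$, with probability tending to $1$,

$$|u_0^\top\vartheta_0|\ge\gamma^{1+o(1)}\,c\,\gamma^{-K-3/2}-O_{\mathbb P}(1)\ge\gamma^{-K}.$$

**Step 5: Geffner's score.** For $t\in(0,1)$, the Jacobians computed in A.1 give

$$-v\,\nabla s_t^G=(I-Z)+\sum_i(Z-Z_i),\qquad0\prec Z_i\preceq Z\prec I.$$

So each $s_{t_p}^G$ is the score of a smooth, strongly log-concave density. This also holds at $t=0$. Since $h_p\to0$ and $h_pk_p\to\infty$, applying (F2) at the successive levels gives $\mathcal W_2(\mathcal L(\theta_\gamma^G),\pi_0)\to0$. ∎

### A.7 Proof of Proposition 5

**Part 1.** By (10), $\nabla\Psi_i$ is a diffeomorphism of $\mathbb R^d$, and $R+F_i\preceq\nabla^2\Psi_i^*\preceq R+\rho F_i$. Also $\nabla\Psi_\lambda^*(z)=Rz$. Hence $\nabla^2\Phi=\tau I+H$, where

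$$Q+\sum_iF_i\preceq H\preceq Q+\rho\sum_iF_i.$$

Differentiating (9) twice gives

$$-\nabla^2\log\pi_t^C=\frac1v\big(I-\tau(\tau I+H)^{-1}\big)=(\alpha H^{-1}+vI)^{-1}.$$

The bounds follow from $mI\preceq H\preceq MI$, and they imply integrability.

**Part 2.** Fix $z$, and take $\xi=\nabla\Psi_i^*(z)$ in (11). Then $\mathbb EY=z$, and $\mathbb E\|Y-z\|^2\le d/\tau$ by (10). The map $y\mapsto\nabla\ell_i(y)-\frac{1+\rho}2F_iy$ is $\frac{\rho-1}2\|F_i\|$-Lipschitz. Therefore

$$\|\nabla\Psi_i^*(z)-Rz-\nabla\ell_i(z)\|\le\tfrac{\rho-1}2\|F_i\|\sqrt{d/\tau}.$$

Let $\Psi$ be (8) with $\sum_i\ell_i$ in place of $\ell_i$. It represents $p_t(\cdot\mid x_{1:n})$, and it satisfies the same estimate with $\sum_iF_i$ in place of $F_i$. With $\bar F=\sum_i\|F_i\|$, we obtain

$$\sup_z\|\nabla\Phi(z)-\nabla\Psi^*(z)\|\le(\rho-1)\bar F\sqrt{d/\tau}.$$

Since $\Phi$ is $(\tau+m)$-strongly convex, the inverse maps $\nabla\Phi^*$ and $\nabla\Psi$ differ by at most this bound divided by $\tau+m$. Multiplying by $\sqrt\alpha/v$, the scores of $\pi_t^C$ and $p_t(\cdot\mid x_{1:n})$ differ uniformly by at most

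$$\frac{(\rho-1)\bar F\sqrt{dv}}{\alpha+vm}.$$

Part 1 and (F3) now give the claim.

**Part 3.** Suppose that $\rho^{-1}W\preceq\nabla^2f\preceq\rho W$ for some $W\succ0$. Then the map

$$x\mapsto x-\rho^{-1}W^{-1}(\nabla f(x)-b)$$

is a $(1-\rho^{-2})$-contraction for $\|\cdot\|_W$, and its fixed point is $\nabla f^*(b)$.

By Lemma 1 and (10), this applies to $f=\Psi_i$ with $W=\Sigma_{t,i}$. It computes $\nabla\Psi_i^*$ at the cost of one score evaluation per iteration. It also applies to $f=\Phi$ with $W=\Lambda_t$, and then computes $\nabla\Phi^*$ from the $\nabla\Psi_i^*$.

An error of size $e$ in each outer update changes the outer iterates by at most $\rho^2e$ in $\|\cdot\|_{\Lambda_t}$. Each loop thus needs $O(\rho^2\log(C/\epsilon))$ iterations, where $C$ does not depend on $\epsilon$. The product of the two counts gives the stated cost. ∎
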